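# Second-Order Coding Rates for Conditional Rate-Distortion with Many Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. Gaussian source of length $n$ is described to $K$ decoders by a single message, under squared error. Each decoder observes the source in its own independent Gaussian noise, all noise variances are equal, and the encoder knows every observation. For $K=1$, Le, Tan and Motani showed that the dispersion is $1/2$. We ask how many decoders can share the message at this dispersion. For any distortion level strictly between zero and the conditional variance, and any per-decoder excess-distortion probability in $(0,1)$, the answer is $K=o(\sqrt n)$. When $K/\sqrt n\to c$, we determine the second-order coding rate exactly. For $0<c<\infty$ it lies strictly between the conditional and the Wyner–Ziv values, and for $c=\infty$ it equals the Wyner–Ziv value. If instead $K=n^{\gamma+o(1)}$ decoders, $\gamma>0$, must all succeed simultaneously, the second-order term has order $\sqrt{n\log n}$. We find its coefficient, which has a phase transition in $\gamma$.

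## I. Introduction

In conditional rate-distortion, the encoder and the decoder both know the side information [1]. In Wyner–Ziv coding, only the decoder knows it [2]. For jointly Gaussian variables and squared error, the two problems have the same first-order rate. The encoder's copy of the side information can then matter only in lower-order terms.

Now consider a server that multicasts one description to many clients. Each client holds a different noisy version of the source, and the server knows all these versions. If they have equal quality, one Wyner–Ziv description serves every client, so the first-order rate is unchanged. The usual conditional code, however, subtracts the decoder's estimate and quantizes the residual, and it is tied to one decoder. This raises the question of how many decoders can benefit at once from what the encoder knows.

### A. Related Works

The dispersion of lossy source coding was found by Kostina and Verdú [3] and by Ingber and Kochman [4]. Le, Tan and Motani [5, Theorem 2] showed that the Gaussian conditional problem has dispersion $1/2$ for every noise variance. They asked whether this remains true for Wyner–Ziv coding.

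Xu and Zhou [6] have since determined the Gaussian Wyner–Ziv second-order rate. We know their result through its restatement by Cao [7, Lemma 66], and our proofs do not use it. For finite alphabets, Li and Li [8] gave an achievability bound and Zhou [9] gave an exact characterization under a condition on the channel. In these works the encoder uses the source sequence to divide its budget between a decoding test and a distortion test. We borrow that idea. We also borrow the idea, found in [7], of extracting source-dependent thresholds by a coupling and reverse hypercontractivity.

Source coding for several decoders with side information goes back to Heegard and Berger [10] and Kaspi [11]. The first-order benefit of informing the encoder, with two decoders, is studied in [12], [13]. We know of no earlier second-order analysis of an informed encoder with a growing number of decoders.

### B. Main Contributions

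All results concern the Gaussian model of Section II.

- Under a per-decoder excess-distortion constraint, we find the second-order rate $L_c(\epsilon)$ whenever $K/\sqrt n\to c\in[0,\infty]$ (Theorem 1). The rates of [5] and [6] are the two endpoints of this family.
- The rate of [5] is attained if and only if $K=o(\sqrt n)$. The encoder's knowledge has no second-order value if and only if $K/\sqrt n\to\infty$ (Corollary 1).
- When $K=n^{\gamma+o(1)}$ decoders must all succeed, we find the coefficient of $\sqrt{n\log n}$, both with and without side information at the encoder (Theorem 2).

The main new step in the converses concerns the self-information of the message given the source. This one quantity limits how far the encoder can exploit the side information, and it is also subtracted from the rate available for describing the source.

### C. Paper Outline

Section II sets up the problem, and Section III gives the general bounds. Sections IV and V treat the two error criteria, and Section VI concludes. The longer proofs are in Section VII.

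## II. Problem Formulation and Definitions

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $Q=1-\Phi$. Fix $P,\sigma^2>0$. Let $X\sim\mathcal N(0,PI_n)$ and
$$S_k=X+Z_k,\qquad k=1,\dots,K,$$
where the $Z_k$ are independent of each other and of $X$, with law $\mu=\mathcal N(0,\sigma^2I_n)$. Put
$$\rho^2=\frac{P}{P+\sigma^2},\qquad v=(1-\rho^2)P=\rho^2\sigma^2 .$$
Throughout, $0<D<v$ and $0<\epsilon<1$ are fixed, and
$$d=\frac Dv,\qquad R=\frac12\log\frac1d,\qquad A=\sqrt{\frac1D-\frac1v}.$$

**Definition 1.** A code with $M$ messages consists of an encoder $J=\phi(X,S_1,\dots,S_K)\in\{1,\dots,M\}$ and decoders $\psi_1,\dots,\psi_K$. Decoder $k$ *succeeds* if $\|X-\psi_k(J,S_k)\|^2\le nD$. The encoder is *blind* if it depends on $X$ only.

**Definition 2.** $M^*(n,K,\epsilon)$ is the least $M$ for which some code makes each decoder succeed with probability at least $1-\epsilon$. $M^*_{\rm all}(n,K,\epsilon)$ is the least $M$ for which some code makes all decoders succeed simultaneously with probability at least $1-\epsilon$.

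For $S=X+Z$, the conditional $D$-tilted information of [5] equals $nR+\sqrt n\,G$, where
$$G=\frac{\|X-\rho^2S\|^2-nv}{2v\sqrt n}=\Xi+H.$$
The two parts are
$$\Xi=(1-\rho^2)\frac{\|X\|^2/P-n}{2\sqrt n},\qquad H=\rho^2\frac{\|Z\|^2/\sigma^2-n}{2\sqrt n}-\rho\sqrt{1-\rho^2}\,\frac{\langle X,Z\rangle}{\sigma\sqrt{nP}}. \tag{1}$$
We write $G_k,H_k$ when $Z=Z_k$. The part $\Xi$ is common to all decoders. Set
$$\sigma_H^2=\frac{\rho^2(2-\rho^2)}2,\qquad \tau=\frac{AD}{\sigma}=\rho\sqrt{d(1-d)} .$$
Let $\Xi_*,H_*,W_*$ be independent centered Gaussians with variances $(1-\rho^2)^2/2$, $\sigma_H^2$ and $1$. Then $\Xi$ converges in law to $\Xi_*$, and $\Xi_*+H_*$ has variance $1/2$.

**Definition 3.** For $t,b\in\mathbb R$, define the wedge
$$\mathcal R(t,b)=\{(h,w):\ dh-\tau w\le t,\ \ (1-d)h+\tau w\le b-t\}.$$
Equivalently, $0\le t+\tau w-dh\le b-h$. Its section at $h$ has Gaussian probability
$$q_{t,b}(h)=\left[\Phi\Big(\frac{b-t-(1-d)h}{\tau}\Big)-\Phi\Big(\frac{dh-t}{\tau}\Big)\right]^+ .$$

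An event is *negligible* if its probability is $O(n^{-C})$ for every $C$. "With high probability" (w.h.p.) means with probability tending to one. Put
$$\delta=\frac{\log n}{\sqrt n},\qquad \omega_n=\sqrt{2\log n}.$$
Call $x$ *typical* if $\big|\|x\|^2/(nP)-1\big|\le\delta$. The event that $X$ is atypical is negligible.

**Lemma 1.** *Fix a typical $x$ and a unit vector $e\perp x$. Let $Z\sim\mu$ and $W=-\langle e,Z\rangle/\sigma$. The following hold uniformly in $x$ and $e$.*

*(a) There is a variable $H'$, independent of $W$, that converges in law to $H_*$ and satisfies $H-H'=O(\log^2n/\sqrt n)$ outside a negligible event.*

*(b) For fixed $(a,a')\ne(0,0)$ and $\beta>0$,*
$$\Pr\Big[aH+a'W>\sqrt{\beta(a^2\sigma_H^2+a'^2)}\,\omega_n+O(1)\Big]=n^{-\beta+o(1)}.$$
*This also holds if $W$ is a standard normal independent of $Z$.*

*Proof.* Define $H'$ by deleting from $\|Z\|^2$ in (1) the two coordinates along $x$ and $e$. Then $H'$ is a normalized $\chi^2_{n-2}$ variable plus an independent Gaussian, and both are independent of $W$. The central limit theorem gives (a), and Cramér's moderate deviation theorem gives (b). ∎

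## III. General Bounds

### A. Achievability

We use the conditional Poisson matching lemma of Li and Anantharam [14], with a uniform bin index adjoined as in their treatment of Wyner–Ziv coding. It gives the following. Let $p(u|x,s_1,\dots,s_K)$ and $\tilde p(u|s)$ be conditional densities. There is a random code, independent of the sources, whose encoder selects $U\sim p$ and sends one of $M$ messages. Every decoder applies the same rule to $(J,S_k)$ to form $\hat U_k$, and
$$\Pr[\hat U_k\ne U\mid X,S_1,\dots,S_K,U]\le\frac{p(U|X,S_1,\dots,S_K)}{M\,\tilde p(U|S_k)}. \tag{2}$$
If $p$ depends only on $x$, the encoder is blind.

Let $\nu=\mathcal N(0,I_n)$. Define
$$w_0=\frac{X}{\sqrt{nP}},\qquad w_k=-\frac{Z_k}{\sigma\sqrt n},\qquad \tau_0=dA(1-\rho^2)\sqrt P,$$
$$T(e)=\tau_0\langle w_0,e\rangle-(1-d)\frac{\|e\|^2-n}{2\sqrt n}.$$

**Lemma 2.** *Fix $\eta>0$. Let $t$, $b$ and a set $\mathcal A\subset\mathbb R^n$ with $\nu(\mathcal A)>0$ depend measurably on $(X,Z_1,\dots,Z_K)$. Draw $E\sim\nu(\cdot\,|\mathcal A)$ and put $W_k=\langle w_k,E\rangle$. Let $\mathcal G$ be the event that*
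$$0\le T(e)-t-d\,\Xi\le\eta\quad\text{for all }e\in\mathcal A, \tag{3}$$
$$nR+\sqrt n(\Xi+b+2\eta)-\log\nu(\mathcal A)\le\log M. \tag{4}$$
*There is a random code with $M$ messages and identical decoders such that, for each $k$,*
$$\Pr[\mathcal G,\ (H_k,W_k)\in\mathcal R(t,b),\ \text{decoder }k\text{ fails}]\le e^{-\eta\sqrt n}.$$

*Proof.* Take $U=AX+E$ and $\tilde p(\cdot|s)=\mathcal N(A\rho^2s,I_n/d)$. Decoder $k$ outputs
$$Y_k=\rho^2S_k+AD(\hat U_k-A\rho^2S_k).$$
Put $N_k=X-\rho^2S_k$ and
$$T_k=\frac{dA\langle N_k,E\rangle-(1-d)(\|E\|^2-n)/2}{\sqrt n}=T(E)+\tau W_k .$$
Since $A^2D=1-d$, correct decoding gives $X-Y_k=dN_k-ADE$. Expanding the squares gives the identities
$$\|dN_k-ADE\|^2=nD+2D\sqrt n\,(dG_k-T_k),$$
$$\log\frac{p}{\tilde p}=nR+\sqrt n\big((1-d)G_k+T_k\big)-\log\nu(\mathcal A).$$
If (3) holds and $(H_k,W_k)\in\mathcal R(t,b)$, then $dG_k\le T_k$ and $(1-d)G_k+T_k\le\Xi+b+\eta$. Now apply (2) and (4). ∎

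In the applications we set $\mathcal A=\mathbb R^n$ whenever the stated construction is undefined or has measure zero.

Given a common decoding function, the *best-message encoder* sends the smallest message that satisfies the largest number of decoders. It is symmetric in $S_1,\dots,S_K$, so all decoders have the same success probability. Hence, to bound $M^*$ from above, it suffices to find a random code with identical decoders whose expected fraction of successes is at least $1-\epsilon$.

### B. Converse

In this subsection the encoder may be randomized. Write $\log M=nR+\sqrt nL_n$, and define
$$\iota=-\log P_{J|X}(J|X),\qquad \ell=L_n-\frac{\iota}{\sqrt n}.$$
A deterministic blind encoder has $\iota=0$. Let
$$\Gamma(x,m)=\{z:\ \|x-\psi_k(m,x+z)\|^2\le nD\text{ for some }k\},\qquad\Gamma=\Gamma(X,J).$$

**Lemma 3.**

*(a) For every function $g\ge0$, $\ \mathbb E[e^{\iota}g(X,J)]\le\sum_m\mathbb E\,g(X,m)$.*

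*(b) Given $(X,J)$, the law of $(Z_1,\dots,Z_K)$ is at most $e^\iota\mu^{\otimes K}$.*

*(c) For fixed $m,k,a$, $\ \Pr[\|X-\psi_k(m,S_k)\|^2\le nD,\ G_k\ge a]\le e^{-nR-\sqrt na}$.*

*(d) Suppose $K\le n^{O(1)}$, and let $\Lambda=\Lambda_n\ge0$. Then w.h.p. either $\iota\le2\sqrt n(L_n+\Lambda+2)$, or at most one decoder with $G_k\ge-\Lambda$ succeeds.*

*Proof.* Part (a) follows from the definition of $\iota$, and (b) is Bayes' rule.

Part (c) is the usual volume bound [3], [5]. Where $G_k\ge a$, the density of $X$ given $S_k$ is at most $(2\pi ev)^{-n/2}e^{-\sqrt na}$. A ball of radius $\sqrt{nD}$ has volume at most $(2\pi eD)^{n/2}$.

For (d), let $\Gamma'=\Gamma\cap\{G\ge-\Lambda\}$. By (a) and (c), $\mathbb E[e^\iota\mu(\Gamma')]\le Ke^{\sqrt n(L_n+\Lambda)}$. So w.h.p. $\mu(\Gamma')\le e^{-\iota+\sqrt n(L_n+\Lambda+1)}$. By (b), the conditional probability that two of the $Z_k$ lie in $\Gamma'$ is then at most $K^2e^{-\iota+2\sqrt n(L_n+\Lambda+1)}$. This is at most $K^2e^{-2\sqrt n}$ when $\iota$ exceeds the stated bound. ∎

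The next lemma says that the success set of an arbitrary code nearly lies in a wedge. The size of the wedge is governed by the reduced rate $\ell$.

**Lemma 4.** *Suppose $K\le n^{O(1)}$ and $L_n\le\log n$. Fix $C>0$, and fix $\kappa<1$ sufficiently close to $1$. W.h.p. over $(X,J)$, there exist a unit vector $e\perp X$ and a number $t$ with the following property. With $W=-\langle e,z\rangle/\sigma$, all $z\in\Gamma$ outside a set of $\mu$-measure $2n^{-C}$ satisfy*
$$0\le t+\tau W-dH\le\frac{\ell-\Xi-H}{\kappa}+n^{-1/5}. \tag{5}$$

The proof is in Section VII-A.

## IV. A Constraint on Each Decoder

For $\theta\ge0$, define
$$\Psi_{t,b}(\theta)=\mathbb E\log\big(1+(e^\theta-1)q_{t,b}(H_*)\big),\qquad I_{t,b}(\theta)=\theta\Psi'_{t,b}(\theta)-\Psi_{t,b}(\theta).$$
For $0<c<\infty$, let
$$F_c(y)=\sup\big\{\Psi'_{t,b}(\theta):\ t,b\in\mathbb R,\ \theta\ge0,\ b+c\,I_{t,b}(\theta)\le y\big\}. \tag{6}$$
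At the endpoints, let
$$F_0(y)=\Pr[H_*\le y],\qquad F_\infty(y)=\sup_t\Pr[(H_*,W_*)\in\mathcal R(t,y)].$$

**Lemma 5.** *For each $c\in[0,\infty]$, the function $L\mapsto\mathbb E F_c(L-\Xi_*)$ increases continuously and strictly from $0$ to $1$. Let $L_c(\epsilon)$ be the solution of*
$$\mathbb E\,F_c(L-\Xi_*)=1-\epsilon .$$
*Then $L_c(\epsilon)$ is nondecreasing in $c$ and continuous at $c=0$ and $c=\infty$. For $0<c<\infty$,*
$$\sqrt{1/2}\;Q^{-1}(\epsilon)=L_0(\epsilon)<L_c(\epsilon)<L_\infty(\epsilon).$$

**Theorem 1.** *In the Gaussian model of Section II, if $K_n/\sqrt n\to c\in[0,\infty]$, then*
$$\log M^*(n,K_n,\epsilon)=nR+\sqrt n\,L_c(\epsilon)+o(\sqrt n).$$
*If the encoder must be blind, the coefficient is $L_\infty(\epsilon)$ for every sequence $K_n$.*

Lemma 5 and Theorem 1 are proved in Sections VII-B and VII-C. The proof of the theorem applies along any subsequence on which $K_n/\sqrt n$ converges in $[0,\infty]$. The strict inequalities of Lemma 5 therefore give the following.

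**Corollary 1.** *The quantity $(\log M^*(n,K_n,\epsilon)-nR)/\sqrt n$ tends to $\sqrt{1/2}\,Q^{-1}(\epsilon)$ if and only if $K_n=o(\sqrt n)$. It tends to the Wyner–Ziv value $L_\infty(\epsilon)$ if and only if $K_n/\sqrt n\to\infty$.*

### A. Remarks concerning Theorem 1

1. Write $q=q_{t,b}$ and $\pi_\theta=e^\theta q/(1-q+e^\theta q)$. With $D_{\rm b}$ the binary relative entropy,
$$\Psi'(\theta)=\mathbb E\,\pi_\theta(H_*),\qquad I(\theta)=\mathbb E\,D_{\rm b}\big(\pi_\theta(H_*)\,\|\,q(H_*)\big). \tag{7}$$
This explains (6). A description chosen blindly satisfies a decoder of score $h$ with probability $q(h)$. By choosing among about $e^{KI(\theta)}$ descriptions, an informed encoder raises this to $\pi_\theta(h)$. The cost of $KI(\theta)$ nats enters the second-order term when $K$ has order $\sqrt n$.

2. The invariance in the noise variance found in [5] fails for every $c>0$. As $\sigma^2\to\infty$ with $P$ and $D$ fixed, $\sigma_H$ and $\tau$ vanish, so $L_\infty(\epsilon)\to L_0(\epsilon)$. Hence $L_c(\epsilon)\to L_0(\epsilon)$, although $L_c(\epsilon)>L_0(\epsilon)$ at every finite $\sigma^2$.

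3. The statement about blind encoders concerns the problem solved in [6]. What is new at $c=\infty$ is that the same rate is optimal for an encoder that sees all the side information.

## V. A Joint Constraint on All Decoders

Define
$$\sigma_1=\sqrt{d^2\sigma_H^2+\tau^2},\qquad\sigma_2=\sqrt{(1-d)^2\sigma_H^2+\tau^2},\qquad\sigma_+=\sigma_1+\sigma_2>\sigma_H .$$

**Theorem 2.** *In the Gaussian model of Section II, let $K_n=n^{\gamma+o(1)}$ with $0<\gamma<\infty$. Then*
$$\log M^*_{\rm all}(n,K_n,\epsilon)=nR+\big(\lambda(\gamma)+o(1)\big)\sqrt{2n\log n},$$
*where*
$$\lambda(\gamma)=\max\Big\{\sigma_H\sqrt\gamma,\ \ \sigma_+\sqrt{(\gamma-\tfrac12)^+}\Big\}.$$
*If the encoder must be blind, the coefficient is $\sigma_+\sqrt\gamma$.*

The proof is in Section VII-D.

### A. Remarks concerning Theorem 2

1. The first term in $\lambda(\gamma)$ is the one-decoder converse applied to the decoder with the largest $G_k$. It is tight exactly when
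$$\gamma\le\gamma^*=\frac{\sigma_+^2}{2(\sigma_+^2-\sigma_H^2)},$$
and $\gamma^*>1/2$ always. For example, $\sigma^2=P$ and $D=P/4$ give $\sigma_H^2=3/8$, $\sigma_+^2=7/8$ and $\gamma^*=7/8$.

2. For $\gamma\ge\gamma^*$, an informed encoder with $K$ decoders has the same coefficient as a blind encoder with $K/\sqrt n$ decoders. In the proof, the encoder repairs almost $\sqrt n$ failing decoders at a cost of $o(\sqrt n)$ nats.

## VI. Conclusion

For a Gaussian source with independent Gaussian observation noises of equal variance, the conditional dispersion $1/2$ can be shared by $o(\sqrt n)$ decoders and no more. On the scale $K\approx c\sqrt n$, formula (6) connects the conditional and the Wyner–Ziv second-order rates. Correlated noises, unequal variances and finite alphabets are not treated here.

## VII. Appendix

### A. Proof of Lemma 4

In this subsection only, $Z_0,Z_1,Z_2\sim\mu$ are fresh vectors, independent of $(X,J)$, and $S_i=X+Z_i$. They are jointly Gaussian with coordinatewise correlations $r_{01}=r_{02}=0$ and $r_{12}=r\in(0,1)$. The fixed number $r$ will determine $\kappa$, and implied constants may depend on it.

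A bar denotes division by $\sqrt n$. Steps 1–4 hold outside a negligible event. In particular, we assume that all inner products among $\bar X,\bar Z_0,\bar Z_1,\bar Z_2$ are within $O(\delta)$ of their means. We also use that $\langle a,\bar\zeta\rangle=O(\delta)\|a\|$ outside a negligible event, whenever $\zeta$ has i.i.d. centered Gaussian coordinates of fixed variance and is independent of $a$.

**Step 1: a counting bound.** For a subspace $\mathcal V$, define
$$\hat I(a;b_1,\dots,b_j|\mathcal V)=\log\frac{\operatorname{dist}(a,\mathcal V)}{\operatorname{dist}(a,\mathcal V+\operatorname{span}(b_1,\dots,b_j))}.$$
Vectors in the conditioning stand for their span. This quantity obeys the chain rule in the $b$'s, and $\hat I(a;b|\mathcal V)=\hat I(b;a|\mathcal V)$ for $a,b\notin\mathcal V$.

Suppose that $\dim\mathcal V\le2$, that $j\le2$, and that $a$ is isotropic Gaussian modulo $\mathcal V$, with $\mathcal V$ and the $b$'s fixed. Then $e^{-2\hat I}$ is either $1$ or a $\mathrm{Beta}(\alpha,\beta)$ variable with $(n-4)/2\le\alpha\le n/2$ and $\beta\in\{\frac12,1\}$. Since the beta function decreases in each argument,
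$$\mathbb E\,e^{(n-5)\hat I}\le \frac{\mathrm B(\frac12,\frac12)}{\mathrm B(\frac n2,1)}\le2n.$$

For $i\ne j$ and decoders $k,l$, put $Y_i=\psi_k(J,S_i)$, $Y_j=\psi_l(J,S_j)$ and
$$\Delta_{ij}=\hat I(S_j;Y_i|S_i)+\hat I(X;Y_i,Y_j|S_i,S_j).$$
Replace $J$ by a fixed message. Conditioning first on $(S_i,S_j)$ and then on $S_i$ gives $\mathbb Ee^{(n-5)\Delta_{ij}}\le4n^2$. For the actual message, Lemma 3(a) therefore gives $\mathbb Ee^{\iota+(n-5)\Delta_{ij}}\le4n^2M$.

Apply Markov's inequality with slack $e^{\log^2n}$, and take a union bound. For all $i\neq j$ and all $k,l$,
$$\Delta_{ij}\le R+\ell/\sqrt n+O(\delta^2). \tag{8}$$

From now on, if $Z_i\in\Gamma$, let $Y_i$ be the output of the first decoder that succeeds on $(J,S_i)$. It is a function of $(X,J,Z_i)$.

**Step 2: one successful output.** Let $f(a,w)=\frac12\log(1+a^2w)$. If $u\equiv a\bar X+e'$ modulo $\mathcal V$, with $e'\neq0$ orthogonal to $X$ and $\mathcal V$, then
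$$\hat I(X;u|\mathcal V)=f\big(a/\|e'\|,\ \operatorname{dist}^2(\bar X,\mathcal V)\big). \tag{9}$$

Put $\hat v_i=\operatorname{dist}^2(\bar X,\operatorname{span}S_i)$. Since $X-\rho^2S_i$ and $S_i$ are uncorrelated,
$$\hat v_i=v(1+2G_i/\sqrt n)+O(\delta^2)=v+O(\delta).$$

Suppose $Z_i\in\Gamma$. Then $\hat I(X;Y_i|S_i)\ge\frac12\log(\hat v_i/D)>0$. Also $Y_i\notin\operatorname{span}(X,S_i,S_j)$, since $\Delta_{ij}$ is finite. Hence
$$\operatorname{span}(S_i,Y_i)=\operatorname{span}(S_i,u_i),\qquad u_i=A_i\bar X+e_i,$$
for a unique $A_i>0$ and unit vector $e_i\perp X,Z_i$. By (9), $\hat I(X;Y_i|S_i)=f(A_i,\hat v_i)$.

Symmetry and the chain rule give
$$\hat I(S_j;Y_i|S_i)+\hat I(X;Y_i|S_i,S_j)=\hat I(Y_i;S_j,X|S_i)\ge\hat I(X;Y_i|S_i).$$
Consequently
$$f(A_i,\hat v_i)+\hat I(X;Y_i,Y_j|S_i,S_j)-\hat I(X;Y_i|S_i,S_j)\le\Delta_{ij}. \tag{10}$$
By (8), (10) and $\ell\le\log n$,
$$\tfrac12\log(\hat v_i/D)\le f(A_i,\hat v_i)\le R+O(\delta).$$
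Since $f(A,v)=R$, it follows that $A_i=A+O(\delta)$.

Set $T_i=AD\sqrt n(A_i-A)$. The partial derivatives of $f$ at $(A,v)$ are $AD$ and $(1-d)/(2v)$. Taylor expansion and the last display give
$$\sqrt n\big(f(A_i,\hat v_i)-R\big)=T_i+(1-d)G_i+O(\sqrt n\delta^2),\qquad T_i\ge dG_i-O(\sqrt n\delta^2). \tag{11}$$

**Step 3: successful outputs share a direction.** Suppose $Z_i\in\Gamma$ and $j\ne i$. Let $\zeta$ be the component of $\bar Z_j$ orthogonal to $X$ and $Z_i$. Then
$$\zeta=\bar Z_j-(r_{ij}+O(\delta))\bar Z_i+O(\delta)\bar X,\qquad\|\zeta\|^2=\sigma^2(1-r_{ij}^2)+O(\delta).$$
Since $Z_j-r_{ij}Z_i$ is independent of $(X,J,Z_i)$,
$$\langle e_i,\zeta\rangle=\langle e_i,\bar Z_j-r_{ij}\bar Z_i\rangle=O(\delta).$$
Let $e_i'$ be the component of $e_i$ orthogonal to $\zeta$. Then $\|e_i-e_i'\|=O(\delta)$ and $\|e_i'\|=1-O(\delta^2)$.

Modulo $\operatorname{span}(S_i,S_j)$ we have $\bar Z_i\equiv\bar Z_j\equiv-\bar X$, and so $\zeta\equiv-(1-r_{ij}+O(\delta))\bar X$. Thus $u_i\equiv a_i\bar X+e_i'$, where
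$$a_i=A_i-\frac{\langle e_i,\bar Z_j-r_{ij}\bar Z_i\rangle}{\sigma^2(1+r_{ij})}+O(\delta^2)=A+O(\delta). \tag{12}$$
Here $a_i$ and $e_i'$ depend on the pair under consideration. With $\hat v_{ij}=\operatorname{dist}^2(\bar X,\operatorname{span}(S_i,S_j))$, formula (9) gives
$$\hat I(X;Y_i|S_i,S_j)=f(a_i,\hat v_{ij})+O(\delta^2). \tag{13}$$

Now suppose that $Z_j\in\Gamma$ as well. Apply (9) to $u_i+u_j$, and then use (8), (10) and (13):
$$f\Big(\frac{a_i+a_j}{\|e_i'+e_j'\|},\hat v_{ij}\Big)\le\hat I(X;Y_i,Y_j|S_i,S_j)\le f(A,\hat v_{ij})+O(\delta).$$
Hence $\|e_i'+e_j'\|\ge2-O(\delta)$. By the parallelogram law,
$$\|e_i-e_j\|=O(\sqrt\delta). \tag{14}$$

**Step 4: a two-point inequality.** Suppose $Z_0,Z_1,Z_2\in\Gamma$, and put $W_i=-\langle e_0,Z_i\rangle/\sigma$ for $i=1,2$. We work with the pair $(1,2)$.

The vector $Z_2-rZ_1$ is independent of $(X,J,Z_0,Z_1)$, which determines $e_1-e_0$. By (14), replacing $e_1$ by $e_0$ in (12) therefore changes $a_1$ by $O(\delta^{3/2})$. The same holds for $a_2$. Subtracting the two expressions gives
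$$AD\sqrt n(a_2-a_1)=(T_2-\tau W_2)-(T_1-\tau W_1)+O(\sqrt n\delta^{3/2}). \tag{15}$$

We have $\hat v_{12}=v_r+O(\delta)$, where $1/v_r=1/P+2/((1+r)\sigma^2)$. Define $\kappa$ by $\partial_af(A,v_r)=\kappa AD$, that is,
$$\kappa=\frac{v_r}{D(1+A^2v_r)}.$$
As $r\uparrow1$, $v_r\uparrow v$ and $\kappa\uparrow1$ continuously. So every $\kappa<1$ close to $1$ arises from some $r$.

In (10), use $\hat I(X;Y_1,Y_2|S_1,S_2)\ge\hat I(X;Y_2|S_1,S_2)$. Together with (8) and (13), this gives
$$f(A_1,\hat v_1)+f(a_2,\hat v_{12})-f(a_1,\hat v_{12})\le R+\ell/\sqrt n+O(\delta^2).$$
Note that $\sqrt n\delta^{3/2}=o(n^{-1/5})$. By (11) and (15),
$$T_1+(1-d)G_1+\kappa\big[(T_2-\tau W_2)-(T_1-\tau W_1)\big]\le\ell+o(n^{-1/5}).$$
The coefficients of $T_1$ and $T_2$ are $1-\kappa$ and $\kappa$, both positive. We may therefore substitute the lower bounds in (11). With $B_i=dH_i-\tau W_i$, we obtain, for large $n$,
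$$B_2\le B_1+\frac{\ell-G_1}{\kappa}+n^{-1/5}. \tag{16}$$

**Step 5: a common threshold.** Let $\varepsilon_n$ be the probability of the negligible event excluded above. W.h.p. over $(X,J)$, its conditional probability is at most $\sqrt{\varepsilon_n}$. Fix such a value of $(X,J)$, and put $p=n^{-C}$.

If $\mu(\Gamma)\le2p$, there is nothing to prove. Otherwise, fix $z_0\in\Gamma$ such that, given also $Z_0=z_0$, the excluded event has probability at most $\sqrt{\varepsilon_n}/p$. Take $e=e_0$.

The function $B=dH-\tau W$ is a nonconstant polynomial in $z$, so its law has no atoms. Choose $t$ such that $\Gamma_2=\Gamma\cap\{B\ge t\}$ has measure $p$. Let
$$\Gamma_1=\Gamma\cap\{B+(\ell-G)/\kappa+n^{-1/5}<t\}.$$
Every point of $\Gamma_1\times\Gamma_2$ violates (16). Gaussian reverse hypercontractivity [15] states that
$$\Pr[Z_1\in\Gamma_1,\ Z_2\in\Gamma_2]\ge\big(\mu(\Gamma_1)\mu(\Gamma_2)\big)^{1/(1-r)}.$$
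The left side is at most $\sqrt{\varepsilon_n}/p$, which decays faster than every power of $n$. Hence $\mu(\Gamma_1)<p$ for large $n$. Every point of $\Gamma\setminus(\Gamma_1\cup\Gamma_2)$ satisfies (5). ∎

### B. Proof of Lemma 5

We have $\Psi''=\mathbb E[\pi_\theta(1-\pi_\theta)]\in[0,\frac14]$ and $I'=\theta\Psi''$. So $I$ is continuous and nondecreasing, and $0\le I(\theta)\le\theta^2/8$. Clearly $F_c(y)$ is nondecreasing in $y$ and nonincreasing in $c\in(0,\infty)$.

*Upper bounds.* Since $q_{t,b}(h)=0$ for $h\ge b$, we have $\Psi'(\theta)\le F_0(b)$. By (7) and Pinsker's inequality, $\Psi'(\theta)\le\Psi'(0)+\sqrt{I(\theta)/2}$. Therefore
$$F_c(y)\le\sup_{b\le y}\ \min\Big\{F_0(b),\ F_\infty(y)+\sqrt{(y-b)/(2c)}\Big\}. \tag{17}$$
For $h<y$ and every $t$, $q_{t,y}(h)\le\Pr[|W_*|\le(y-h)/(2\tau)]<1$. Hence $F_\infty(y)<F_0(y)$. Now (17) gives $F_c(y)<F_0(y)$ and $\limsup_{c\to\infty}F_c(y)\le F_\infty(y)$.

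*Lower bounds.* The probability of $\mathcal R(t,y)$ is continuous in $t$ and vanishes as $|t|\to\infty$, so some $t$ attains $F_\infty(y)$. With $b=y-c\theta^2/8$, the triple $(t,b,\theta)$ is feasible in (6), and
$$\Psi'_{t,b}(\theta)=F_\infty(y)+\theta\,\mathbb E[q_{t,y}(1-q_{t,y})]+O(\theta^2).$$
Small $\theta$ gives $F_c(y)>F_\infty(y)$.

Any triple with $b<y$ is feasible for small $c$, and $\Psi'_{t,b}(\theta)\to F_0(b)$ as $\theta\to\infty$. Thus $F_c(y)\to F_0(y)$ as $c\downarrow0$.

*The equation for $L$.* Each $F_c$ is nondecreasing with limits $0$ and $1$, since it lies between $F_\infty$ and $F_0$. Its convolution with the law of $\Xi_*$ is therefore continuous and strictly increasing. The claims about $L_c$ follow from the pointwise statements above and dominated convergence. Finally, $L_0(\epsilon)=\sqrt{1/2}\,Q^{-1}(\epsilon)$ because $\Xi_*+H_*\sim\mathcal N(0,\frac12)$. ∎

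### C. Proof of Theorem 1

#### 1) Achievability proof

**The case $0<c<\infty$.** Fix $L>L_c(\epsilon)$ and $M=\lceil e^{nR+\sqrt nL}\rceil$. Choose $\eta$ small and $\Lambda$ large so that
$$\mathbb E\big[F_c(L-5\eta-\Xi_*)\,1\{|\Xi_*|\le\Lambda\}\big]-2\eta>1-\epsilon. \tag{18}$$
Partition $[-\Lambda,\Lambda]$ into finitely many intervals of length at most $\eta$. For the interval with right endpoint $\xi$, choose $(t,b,\theta)$ with
$$b+cI(\theta)\le L-\xi-4\eta,\qquad\Psi'(\theta)\ge F_c(L-\xi-4\eta)-\eta .$$
When $\Xi$ lies in this interval, let $\mathcal A$ be the set of $e$ such that
$$0\le\tau_0\langle w_0,e\rangle-t-d\,\Xi\le\eta/2,\qquad n-\eta\sqrt n\le\|e\|^2\le n, \tag{19}$$
$$\#\{k\ge1:(H_k,\langle w_k,e\rangle)\in\mathcal R(t,b)\}\ge K(\Psi'(\theta)-\eta). \tag{20}$$
Condition (19) implies (3). We claim that w.h.p., whenever $|\Xi|\le\Lambda$,
$$-\log\nu(\mathcal A)\le\sqrt n\,(cI(\theta)+\eta). \tag{21}$$

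First replace the $K+1$ variables $\langle w_k,e\rangle$ by independent standard normals $\tilde W_k$. The indicators in (20) become independent Bernoulli variables with means $q(H_k)$. Compare them with independent Bernoulli variables with means $\pi_\theta(H_k)$.

Given $X$, the $H_k$ are i.i.d. So Lemma 1, (7) and the law of large numbers give two facts w.h.p. The relative entropy of the second law with respect to the first is $K(I(\theta)+o(1))$, and the second law gives (20) probability $1-o(1)$. By data processing, the first law gives (20) probability at least $e^{-K(I(\theta)+o(1))}$.

The constraint on $\tilde W_0$ in (19) costs a constant factor. For a large constant $C$, the further constraint $\sum_k\tilde W_k^2\le CK$ removes probability at most $e^{-K(I(\theta)+1)}$.

Under $\nu$, the true covariance of the variables $\langle w_k,e\rangle$ is the Gram matrix of $w_0,\dots,w_K$. These vectors are i.i.d. $\mathcal N(0,I_n/n)$ and $K=o(n)$, so w.h.p. all eigenvalues of this matrix are $1+o(1)$. On the ball of squared radius $CK$, the true density is therefore within a factor $e^{o(K)}$ of the standard one.

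Finally, condition on values of these variables in that ball. The projection of $e$ on the span of the $w_k$ has squared length $O(K)=O(\sqrt n)$. The rest of $\|e\|^2$ is an independent $\chi^2_{n-K-1}$ variable. By the central limit theorem, the norm constraint in (19) has conditional probability bounded away from zero. This proves (21).

Inequality (21) implies (4). By Lemma 2 and (20), the expected fraction of successes is asymptotically at least the left side of (18). The best-message encoder completes this case.

**Blind encoders, and the case $c=\infty$.** Use the same construction with $F_\infty$ in (18). Take $b=L-\xi-4\eta$, let $t$ attain $F_\infty(b)$, and drop (20). Then $\mathcal A$ depends on $X$ only, and $\nu(\mathcal A)$ is bounded away from zero.

The vector $E/\sqrt n$ is independent of $Z_k$ and lies within $o(1)$ of a unit vector orthogonal to $X$. By Lemma 1, $(H_k,W_k)\in\mathcal R(t,b)$ with conditional probability $F_\infty(b)+o(1)$. Apply Lemma 2 and fix a realization of the random code that is good for one decoder. The resulting blind code serves any number of decoders.

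**The case $c=0$.** Given $L>L_0(\epsilon)$, Lemma 5 provides $c'>0$ with $L>L_{c'}(\epsilon)$. Use the code for $\lceil c'\sqrt n\rceil$ decoders, with the encoder simulating the missing side information. Then pass to the best-message encoder.

#### 2) Converse proof

Suppose that, along a subsequence, codes with $\log M\le nR+\sqrt nL$ meet the constraint. By adding unused messages, we may assume $L_n\to L$. We show that $L\ge L_c(\epsilon)$.

**The case $0<c<\infty$.** Fix $\eta\in(0,1)$, and fix $\Lambda\ge0$ with $\Pr[\Xi_*+H_*<-\Lambda]<\eta$. Let $K'$ be the number of successful decoders with $G_k\ge-\Lambda$. We show that w.h.p.
$$K'/K\le F_c\big(L-\Xi+(2+c)\eta\big)+2\eta. \tag{22}$$
By Lemma 3(d), we may assume $\iota\le C_1\sqrt n$ for a constant $C_1$. We may also assume that $X$ is typical.

Apply Lemma 4 with $C=1$ and with $\kappa$ so close to $1$ that $(1/\kappa-1)(|L|+1+\Lambda)\le\eta/2$. Fix a value of $(X,J)$ for which its conclusion holds. Outside a set of measure $2/n$, every $z\in\Gamma$ with $G\ge-\Lambda$ then satisfies
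$$(H,W)\in\mathcal R(t,b),\qquad b=\ell-\Xi+\eta .$$

Put $u=\iota/K+\eta$, so that $\eta\le u\le C_2$ for a constant $C_2$. Let $\theta\in(0,C_2/\eta]$ solve $I_{t,b}(\theta)=u$ if there is such a solution, and otherwise let $\theta=C_2/\eta$. In both cases,
$$\theta\ge\min\{\sqrt{8\eta},1\},\qquad I(\theta)\le u,\qquad\frac{u+\Psi(\theta)}{\theta}=\Psi'(\theta)+\frac{u-I(\theta)}\theta\le\Psi'(\theta)+\eta. \tag{23}$$

Define
$$g(h)=\log\big(1+(e^\theta-1)q_{t,b}(h)\big),\qquad\varphi(z)=\theta\,1\{z\in\Gamma,\ G\ge-\Lambda\}-g(H).$$
The functions $g$ are bounded and Lipschitz, uniformly in $(X,J)$. With $H'$ as in Lemma 1,
$$\mathbb E\Big[\big(1+(e^\theta-1)1\{(H',W)\in\mathcal R(t,b)\}\big)e^{-g(H')}\Big]=1 .$$
Replacing $H'$ by $H$ changes this by $o(1)$ uniformly, because $W$ has a bounded density and is independent of $H'$. Hence $\int e^\varphi\,d\mu\le1+o(1)$. By Lemma 3(b) and Markov's inequality,
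$$\Pr\Big[\sum_k\varphi(Z_k)>Ku\ \Big|\ X,J\Big]\le e^{\iota-Ku}(1+o(1))^K=e^{-K(\eta-o(1))}.$$
Thus w.h.p. $\theta K'\le Ku+\sum_kg(H_k)$.

The empirical law of $H_1,\dots,H_K$ converges in probability to the law of $H_*$ in the bounded-Lipschitz metric. This fact does not involve the code. It gives $K^{-1}\sum_kg(H_k)=\Psi(\theta)+o(1)$, even though $g$ depends on $J$. By (23), $K'/K\le\Psi'(\theta)+2\eta$ w.h.p.

It remains to check feasibility in (6). For large $n$,
$$b+cI(\theta)\le L_n-\frac{\iota}{\sqrt n}-\Xi+\eta+\frac{c\,\iota}K+c\eta\le L-\Xi+(2+c)\eta .$$
The two terms in $\iota$ cancel up to $o(1)$, because $K/\sqrt n\to c$ and $\iota\le C_1\sqrt n$. This proves (22).

Take expectations, and add the expected fraction of decoders with $G_k<-\Lambda$. This gives
$$1-\epsilon\le\mathbb E\,F_c\big(L-\Xi_*+(2+c)\eta\big)+3\eta.$$
Letting $\eta\downarrow0$ gives $L\ge L_c(\epsilon)$.

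**The remaining cases.** For $c=0$, Lemma 3(c) bounds the success probability of decoder 1 by $\Pr[G_1\le L+\eta]+o(1)$ for every $\eta>0$. This gives $L\ge L_0(\epsilon)$, as in [5].

For $c=\infty$, keep only $\lceil c'\sqrt n\rceil$ decoders, and regard the other side information as randomness of the encoder. The preceding argument allows randomized encoders, so $L\ge L_{c'}(\epsilon)$. Let $c'\to\infty$ and use Lemma 5.

Finally, a blind code for one decoder serves $n$ decoders equally well. So the case $c=\infty$ also gives the blind converse. ∎

### D. Proof of Theorem 2

Given $X$, the $H_k$ are i.i.d. Lemma 1(b) therefore shows that w.h.p.
$$\max_kH_k=(\sigma_H\sqrt\gamma+o(1))\,\omega_n,\qquad\max_k|H_k|=O(\omega_n),\qquad\Xi=o(\omega_n). \tag{24}$$

#### 1) Achievability proof

Fix $\lambda>\lambda'>\lambda(\gamma)$, and let $M=\lceil e^{nR+\lambda\sqrt n\omega_n}\rceil$. Put
$$b=\lambda'\omega_n,\qquad t=b\,\sigma_1/\sigma_+,\qquad\beta=(\lambda'/\sigma_+)^2>\gamma-\tfrac12 .$$
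The section $\{w:(H_k,w)\in\mathcal R(t,b)\}$ is an interval $\mathcal I_k$ of length $(b-H_k)/\tau$. By (24), w.h.p. all these lengths exceed $2$ and all endpoints are $O(\log n)$. The signed margin by which $\mathcal I_k$ contains the origin is
$$r_k=\min\{t-dH_k,\ b-t-(1-d)H_k\}/\tau .$$

For typical $X$, Lemma 1(b) gives $\mathbb E[Q(r_k-2)\mid X]\le n^{-\beta+o(1)}$. Fix $0<\alpha<\min\{\frac12,\ \beta-\gamma+\frac12\}$. By Markov's inequality, w.h.p.
$$\sum_kQ(r_k-2)\le n^{1/2-\alpha}. \tag{25}$$
In particular, $\mathcal B=\{0\}\cup\{k:r_k<2\}$ has $O(n^{1/2-\alpha})$ elements. Also, w.h.p.,
$$|\langle w_k,w_l\rangle-1\{k=l\}|\le\delta\qquad\text{for all }0\le k,l\le K.$$

**A shift that repairs the decoders in $\mathcal B$.** Choose $e^\star=\sum_{k\in\mathcal B}a_kw_k$ so that $\tau_0\langle w_0,e^\star\rangle=t+d\,\Xi+\frac12$, and so that $\langle w_k,e^\star\rangle$ is the midpoint of $\mathcal I_k$ for $k\in\mathcal B\setminus\{0\}$. Since $|\mathcal B|\delta\to0$, this linear system is diagonally dominant, and $\max_k|a_k|=O(\log n)$. Hence
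$$\sum_{k\in\mathcal B}|a_k|=o(\sqrt n),\qquad\|e^\star\|^2=o(\sqrt n),\qquad\max_{k\notin\mathcal B}|\langle w_k,e^\star\rangle|=o(1). \tag{26}$$

Let $\mathcal C$ be the set of $e$ satisfying
$$|\langle w_0,e\rangle|\le\frac1{4\tau_0},\qquad|\langle w_k,e\rangle|\le1\ \ (k\in\mathcal B\setminus\{0\}),\qquad|\langle w_k,e\rangle|\le r_k-1\ \ (k\notin\mathcal B).$$
Define
$$\mathcal C'=\mathcal C\cap\{n-1\le\|e\|^2\le n\},\qquad\mathcal A=e^\star+\mathcal C'.$$
By (26), every $e\in\mathcal A$ has $\langle w_k,e\rangle\in\mathcal I_k$ for all $k\ge1$, and $\|e\|^2=n+o(\sqrt n)$. So (3) holds with $\eta=1$.

**The measure of $\mathcal A$.** Šidák's inequality [16] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Apply it to $(1-\vartheta)\mathcal C$, where $\vartheta=(\log n)^{-2}$.

Each slab with $k\in\mathcal B$ has measure bounded away from zero. Each other slab has measure at least $1-2Q(r_k-\frac32)$, with $r_k\ge2$. By (25),
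$$\nu\big((1-\vartheta)\mathcal C\big)\ge\exp\big(-O(n^{1/2-\alpha})\big).$$
The ball of radius $(1-\vartheta)\sqrt n$ has measure $e^{-\Omega(n\vartheta^2)}$, which is much smaller. Since $\mathcal C$ is star-shaped, it contains a fraction $e^{-o(\sqrt n)}$ of the sphere of radius $\sqrt n$, and at least the same fraction of every smaller sphere.

The shell $n-1\le\|e\|^2\le n$ has measure of order $n^{-1/2}$, so $\nu(\mathcal C')\ge e^{-o(\sqrt n)}$. Since $\mathcal C'$ is symmetric,
$$\nu(\mathcal A)=e^{-\|e^\star\|^2/2}\int_{\mathcal C'}\cosh\langle e^\star,e\rangle\,d\nu(e)\ge e^{-o(\sqrt n)}.$$
Thus (4) holds w.h.p. By Lemma 2, the probability that some decoder fails is at most $o(1)+Ke^{-\sqrt n}$. Some realization of the random code does at least as well.

**Blind encoders.** Take $\lambda>\lambda'>\sigma_+\sqrt\gamma$, and define $b,t,\beta$ as above, so that $\beta>\gamma$. Define $\mathcal A$ by (19) with $\eta=1$. Then $\mathcal A$ depends on $X$ only, and $-\log\nu(\mathcal A)=O(\log n)$ w.h.p.

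The vector $E/\sqrt n$ is within $O(\delta)$ of a unit vector orthogonal to $X$. By Lemma 1(b), each $(H_k,W_k)$ misses the wedge with conditional probability at most $n^{-\beta+o(1)}$. A union bound and Lemma 2 finish the proof.

#### 2) Converse proof

Let $L_n=\lambda\omega_n+o(1)$ with $0<\lambda<\lambda(\gamma)$. We show that the probability that all decoders succeed tends to zero.

Suppose first that $\lambda<\sigma_H\sqrt\gamma$. By Lemma 3(c), the probability that some decoder with $G_k\ge L_n+1$ succeeds is at most $Ke^{-\sqrt n}$. By (24), such a decoder exists w.h.p.

Otherwise $\gamma>\frac12$ and $\lambda<\sigma_+\sqrt{\gamma-1/2}$. Choose $\kappa$ close to $1$ and $0<\beta<\gamma-\frac12$ such that $\lambda/\kappa<\sigma_+\sqrt\beta$. Apply Lemma 4 with $C=\gamma+1$. W.h.p., apart from a set of measure $2n^{-C}$, the set $\Gamma$ lies in
$$\{dH-\tau W\le t\}\cap\{(1/\kappa-d)H+\tau W\le t'\},$$
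where
$$t+t'=\frac{\ell-\Xi}{\kappa}+n^{-1/5}\le\sigma_+\sqrt\beta\,\omega_n .$$
So either $t\le\sigma_1\sqrt\beta\,\omega_n$ or $t'\le\sigma_2\sqrt\beta\,\omega_n$. The two linear forms have limiting standard deviations $\sigma_1$ and at least $\sigma_2$, respectively. Lemma 1(b) therefore gives $\mu(\Gamma)\le1-n^{-\beta-o(1)}$. By Lemma 3(b),
$$\Pr[\text{all decoders succeed}\mid X,J]\le\exp\big(\iota-n^{\gamma-\beta-o(1)}\big). \tag{27}$$

W.h.p. every $G_k\ge-\log n$. So Lemma 3(d) with $\Lambda=\log n$ lets us assume $\iota=O(\sqrt n\log n)$. Since $\gamma-\beta>\frac12$, the right side of (27) tends to zero.

For a blind encoder $\iota=0$, and (27) tends to zero for every $\beta<\gamma$. The same argument then excludes every $\lambda<\sigma_+\sqrt\gamma$. ∎
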